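\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf A Short Proof of the Minimax Regret for Locally Private Nonparametric Bandits with Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the minimax theory of Ma, Jiang, Zhao, Yang and Yu for nonparametric contextual bandits under local differential privacy (LDP), we give short, elementary proofs of their regret bounds, with heterogeneous auxiliary data included. For the upper bound, we use a simpler tuning-free policy whose statistics are all binomial counts. Its analysis consists of one binomial inequality and geometric sums. For the lower bound, we compare two instances that differ in one cell. The resulting bounds are sharper than the original ones, and match up to a logarithmic factor for all privacy budgets and numbers of arms. We also show that the original lower bound is false on the full cube when the margin exponent exceeds one. In that range we prove it on a perforated cube, where our upper bound holds as well.
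\end{abstract}

\noindent{\it Keywords:} local differential privacy, contextual bandit, covariate shift, minimax regret

\section{Introduction}

In a nonparametric contextual multi-armed bandit (MAB), the mean reward of each arm is an unknown smooth function of the user's context. Without privacy, the optimal regret under a margin condition is well understood \citep{RZ,PR}. So is the benefit of auxiliary data under covariate shift \citep{SK,CCL}, as measured by the transfer exponent of \citet{KM}.

Under local differential privacy (LDP) \citep[e.g.][]{DJW}, the server sees only a randomized message from each user. For Lipschitz rewards with no margin condition or auxiliary data, \citet{CR} obtain the regret rate up to logarithms and a polynomial in the number of arms. For finitely many contexts, \citet{Ri} finds the dependence on the number of arms and on the privacy budget. The work closest to ours is \citet{Ma}, whose main result gives lower and upper regret bounds under a margin condition with several private auxiliary datasets. Their policy grows an adaptive tree, divides sums perturbed by Laplace noise, and pools the datasets with random weights. A proof for that policy has to control all three at once.

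This raises two questions: \textit{(i) How much of this machinery does the rate require? (ii) What is lost by removing it?} Our contributions are as follows. \textit{(i)} We attain their high-probability regret bound by a policy with the same inputs, which refines all bins together and never pools datasets. \textit{(ii)} We give a direct proof of the lower bound, and correct its range of validity. \textit{(iii)} At no extra length, the proofs close the gaps in the number of arms and in the privacy budget that \citet{Ma} leave open. The devices behind this last point were used for finitely many contexts by \citet{Ri}.

Section~\ref{sec:main} states the results and describes the policy, and Section~\ref{sec:conc} concludes. The appendices contain complete proofs, which use no result of \citet{Ma}.

\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $\wedge$ and $\vee$ for minimum and maximum, and $a_+=a\vee0$. The closed Euclidean ball is $\Ball(x,r)$. Kullback--Leibler divergence and total variation distance are $\KL$ and $\TV$. Constants, including those hidden in $\lesssim$ and $\gtrsim$, depend only on $d,\beta,M,\gamma$ and the constants in Assumptions~\ref{as:target} and~\ref{as:source}. They do not depend on the domain, the sample sizes, the budgets, $K$ or $\kappa$.

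\section{Locally Private Contextual Bandits with Auxiliary Data}\label{sec:main}

\subsection{Preliminaries}

\noindent\textbf{Contextual multi-armed bandits.} Let $\X\subseteq[0,1]^d$ be a known compact domain; \citet{Ma} take $\X=[0,1]^d$. There are $K\ge2$ arms. Each of $n_0$ target users draws $(X,Y^{(1)},\dots,Y^{(K)})$ from a law $\rP$ on $\X\times[0,1]^K$, pulls an arm $k$, and holds the record $(X,k,Y^{(k)})$. Put
\[
f_k(x)=\E[Y^{(k)}\mid X=x],\qquad \Delta_k(x)=\max_{j}f_j(x)-f_k(x).
\]

\noindent\textbf{Distribution shift.} There are also $M\ge0$ auxiliary datasets, which are queried first. Dataset $m\in[M]$ has $n_m$ users. Their contexts follow $\rQ_{m,X}$, their arms follow a fixed behavior policy $\mu_m(\cdot\mid x)$, and their rewards have the same conditional law as under $\rP$. All users draw independently. We call the target dataset $0$ and assume $n:=\max_{0\le m\le M}n_m\ge2$.

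\noindent\textbf{Privacy.} A user of dataset $m$ with record $z$ sends one message, drawn from a kernel $W(\cdot\mid z)$. The kernel may depend on earlier messages. It must be $\varepsilon_m$-LDP, meaning that $W(E\mid z)\le e^{\varepsilon_m}W(E\mid z')$ for all $E,z,z'$. Target user $t$ pulls $\pi_t(X_t)$, where the possibly randomized rule $\pi_t$ is determined by earlier messages. Let $\Pi$ be the class of such policies. The regret is
\[
R(\pi)=\sum_{t=1}^{n_0}\E\big[\Delta_{\pi_t(X_t)}(X_t)\,\big|\,\text{earlier messages}\big].
\]

\subsection{Minimax Optimal Regret Bound}

Fix $0<\beta\le d$, and $\gamma_m\ge0$, $\kappa_m\in[0,1]$ for $m\in[M]$. Let $\Lambda(\X)$ be the class of instances satisfying the next two assumptions. For $\X=[0,1]^d$ it is the class $\Lambda(K,\beta,\gamma,\kappa)$ of \citet{Ma}.

\begin{assumption}[Smoothness, density and margin]\label{as:target}
Each $f_k$ is $C_L$-Lipschitz in the Euclidean norm. For all $x\in\X$ and $r,\delta\in(0,1]$,
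\[
\underline c\,r^d\le \rP_X(\Ball(x,r))\le\overline c\,r^d,\qquad
\rP_X\big(0<\Delta_k(X)\le\delta\text{ for some }k\big)\le C_\beta\delta^\beta .
\]
\end{assumption}

\begin{assumption}[Transfer and exploration]\label{as:source}
For all $m\in[M]$, $x\in\X$ and $r\in(0,1]$,
\[
\rQ_{m,X}(\Ball(x,r))\ge C_{\gamma_m}r^{\gamma_m}\rP_X(\Ball(x,r)),\qquad \min_k\mu_m(k\mid x)\ge\kappa_m/K .
\]
\end{assumption}

Since $\Delta_k\le1$, the margin bound extends to all $\delta>0$. One may also require equality in the exploration condition, as our hard instances satisfy it.

A single function governs both bounds. Let
\[
\psi_m=e^{-\varepsilon_m}(e^{\varepsilon_m}-1)^2,\qquad \phi_m(p)=p\wedge\psi_mp^2 ,
\]
and measure the information at resolution $h>0$ by $I(h)=\max_{0\le m\le M}I_m(h)$, where
\[
I_0(h)=\frac{n_0}{K}\,h^2\phi_0(h^d),\qquad
I_m(h)=n_mh^2\phi_m\Big(\frac{\kappa_mh^{d+\gamma_m}}{K}\Big)\quad(m\in[M]).
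\]
The function $I$ increases continuously from $0$ to $\infty$; let $H$ be its inverse. From the definitions,
\begin{equation}\label{eq:scale}
I_m(bh)\ge b^{2+d}I_m(h)\quad\text{and hence}\quad H(bu)\le bH(u),\qquad\text{for } b\ge1 .
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $C_L>0$ be arbitrary, and let the other class constants be those in \eqref{eq:const}, or any less restrictive ones. Take $\X=[0,1]^d$ if $\beta\le1$, and take the perforated cube of Appendix~\ref{app:lower} if $1<\beta\le d$. Then
\[
\inf_{\pi\in\Pi}\sup_{\Lambda(\X)}\E R(\pi)\gtrsim n_0\,\{1\wedge H(1)\}^{1+\beta}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every domain $\X$, the policy $\pi$ of Algorithm~1 belongs to $\Pi$. For every $0<\beta\le d$ and every instance in $\Lambda(\X)$, with probability at least $1-n^{-2}$,
\[
R(\pi)\lesssim n_0\,H(\log n)^{1+\beta}.
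\]
The only inputs of the policy are $\X$, $K$, the sample sizes and the privacy budgets.
\end{theorem}

We first compare these statements with Theorems 3.3 and 3.4 of \citet{Ma}, whose Theorems 2.5 and 2.6 are the case $M=0$. Solving $I_m(h)=u$ shows that $H(u)^{-(2+2d)}$ is the largest of the $M+1$ numbers
\begin{equation}\label{eq:explicit}
\frac{n_0\psi_0}{Ku}\wedge\Big(\frac{n_0}{Ku}\Big)^{\frac{2+2d}{2+d}},\qquad
\Big(\frac{\kappa_m^2n_m\psi_m}{K^2u}\Big)^{\frac{2+2d}{2+2d+2\gamma_m}}\wedge
\Big(\frac{\kappa_mn_m}{Ku}\Big)^{\frac{2+2d}{2+d+\gamma_m}}\quad(m\in[M]).
\end{equation}
Both of their bounds have the form $n_0\Sigma^{-(1+\beta)/(2+2d)}$, with constants depending on $M$. Here $\Sigma$ is the sum of the numbers in \eqref{eq:explicit} after the following changes.
\begin{itemize}
\item For the upper bound, $u=\log n$, each $\psi_m$ becomes $\varepsilon_m^2$, and the first $K$ in the target term becomes $K^2$.
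\item For the lower bound, $u=1$, each $\psi_m$ becomes $(e^{\varepsilon_m}-1)^2$, and $K$ is dropped from the target term.
\end{itemize}
The sum and the maximum differ by a factor of at most $M+1$, and
\[
\varepsilon_m^2\le4\sinh^2(\varepsilon_m/2)=\psi_m\le(e^{\varepsilon_m}-1)^2 .
\]
Hence each of our rates is at least as strong as its counterpart.

We next explain the two qualifications in Theorem~\ref{thm:lower} that the original statement lacks. The truncation at $1$ is needed because $R(\pi)\le n_0$. The change of domain for $\beta>1$ is needed for the following reason.

\begin{proposition}\label{prop:false}
Let $\X=[0,1]^d$, $\beta>1$ and $M=0$. For fixed $K$, $\varepsilon_0$ and class constants, the minimax expected regret is $O(\log n_0)$.
\end{proposition}

For $1<\beta\le d$, the lower bound stated by \citet{Ma} is at least of order $\sqrt{n_0}$. It therefore fails if the density condition is imposed at every point of the cube. Theorem~\ref{thm:lower} restores it by imposing that condition on the support only, as \citet{CCL} do. The degeneracy behind Proposition~\ref{prop:false} is known for two arms; see \citet[Proposition 3.4]{AT} and \citet[Proposition 2.1]{RZ}.

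\subsection{Upper Bound Methodology}

The policy moves through levels $s=1,2,\dots$. At level $s$ it estimates the active reward functions to accuracy of order $2^{-s}$, using fresh users from a single dataset.

\subsubsection{Partitioning}

For each $s\ge0$, fix a maximal set of centers in $\X$ whose pairwise sup-norm distances exceed $2^{-s}$. Assign each point of $\X$ to a nearest center in that norm, breaking ties in a fixed order. This gives a partition $\mathcal B_s$ with at most $2^{sd}$ bins. A bin lies within distance $2^{-s}$ of its center, and contains all points of $\X$ within distance $2^{-s-1}$ of it.

The \emph{parent} of $B\in\mathcal B_s$ is the bin of $\mathcal B_{s-1}$ that contains the center of $B$. Let $B_r$ be the ancestor of $B$ at level $r\le s$. Summing the distances between successive centers gives
\begin{equation}\label{eq:anc}
\|x-x'\|_\infty\le3\cdot2^{-r}\qquad\text{for all }x\in B,\ x'\in B_r .
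\end{equation}

\subsubsection{Estimating Reward Functions}

Put $L=\log\{8(M+1)Kn^{d+3}\}$. Given a set of pairs $\mathcal G\subseteq\mathcal B_s\times[K]$, the routine $\textsc{Estimate}(m,s,\mathcal G)$ queries fresh users of dataset $m$ one at a time.

Each user rounds the reward $Y$ to a Bernoulli$(Y)$ bit, and so holds one triple (bin, arm, bit). The message consists of independent bits, one for every triple in $\mathcal B_s\times[K]\times\{0,1\}$. The bit for the user's own triple has mean $1/2$, and all others have mean $q=1/(1+e^{\varepsilon_m})$. This is the optimized unary encoding of \citet{WBLJ}. Changing the user's triple replaces one factor $q$ or $1-q$ in the probability of a message by another such factor. Since $(1-q)/q=e^{\varepsilon_m}$, the message is $\varepsilon_m$-LDP, and averaging over the rounding preserves this.

After $t$ users of the current call, let $N^y$ be the number of ones received for $(B,k,y)$, and let $N=N^0+N^1$. The call stops as soon as every $(B,k)\in\mathcal G$ satisfies
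\begin{equation}\label{eq:test}
N-2tq>3\cdot2^s\sqrt{NL},
\end{equation}
and returns
\[
\widehat f_k(B)=\frac{N^1-tq}{N-2tq},\qquad(B,k)\in\mathcal G .
\]
If the dataset runs out first, nothing is returned. If $\mathcal G$ is empty, no user is queried.

\subsubsection{Eliminating Arms}

Let $S$ be the largest integer with $I_0(2^{-S})\ge L$, and put
\[
\tau_s=(S-s)_+\,2^{-s}.
\]
Both are computable from the inputs. Except at the last few levels, the factor $(S-s)_+$ exceeds any fixed constant. This is why $C_L$ need not be known.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Start with $s=0$ and $\widehat f_k(\X)=0$ for all $k$.

\smallskip
\emph{Jump-start.} For $m=1,\dots,M$, repeat until dataset $m$ runs out: call $\textsc{Estimate}(m,s+1,\mathcal B_{s+1}\times[K])$ and, if it returns, increase $s$ by one.

Denote the final level by $s_0$, and set $A(B)=[K]$ for all $B\in\mathcal B_{s_0}$.

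\smallskip
\emph{Target data.} Repeat until the target users run out:
\begin{enumerate}
\item For each $B\in\mathcal B_s$ and each child $B'$ of $B$, set
\[
A(B')=\Big\{k\in A(B):\widehat f_k(B)\ge\max_{j\in A(B)}\widehat f_j(B)-\tau_s\Big\}.
\]
Then increase $s$ by one.
\item For $k=1,\dots,K$, call $\textsc{Estimate}(0,s,\{(B,k):B\in\mathcal B_s,\ k\in A(B)\})$. During this call, a user in bin $B$ pulls arm $k$ if $k\in A(B)$, and arm $\min A(B)$ otherwise.
\end{enumerate}}}
\medskip

The next proposition is the only probabilistic step in the upper bound.

\begin{proposition}\label{prop:est}
With probability at least $1-n^{-2}$, every call $\textsc{Estimate}(m,s,\mathcal G)$ made by Algorithm~1 has the following properties.
\begin{enumerate}
\item[(i)] Each returned value $\widehat f_k(B)$ is within $2^{-s}$ of the interval $[\inf_Bf_k,\sup_Bf_k]$.
\item[(ii)] If a user's (bin, arm) equals each pair of $\mathcal G$ with probability at least $p_*>0$, then the call queries at most $4000\cdot4^sL/\phi_m(p_*)$ users.
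\end{enumerate}
\end{proposition}

\subsubsection{Summary and discussions}

Elimination with refinement comes from \citet{PR}, and refinement in batches appears in \citet{JM}. The private jump-start and the ratio of private sums come from \citet{Ma}. Unary encoding of rounded rewards under a deterministic arm rule is the combination used by \citet{Ri}.

Theorem~\ref{thm:upper} concerns our policy, and we make no claim about Algorithms 2 and 3 of \citet{Ma}. Compared with the argument outlined in their main text, three things disappear.

First, there are no weights. The rate is that of the best single dataset, so each level can be completed from one dataset. The stopping rule \eqref{eq:test} alone adapts to $\gamma$ and $\kappa$.

Second, there is no adaptive tree. All bins advance together, so the messages within a call are i.i.d., and the regret is summed over levels without counting bins.

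Third, sampling noise and privacy noise are not treated separately. A binomial count contains both and supplies its own error bar. Thus there is no burn-in period, and no comparison between private and unobserved sample counts.

\section{Conclusions and Discussions}\label{sec:conc}

Up to a logarithmic factor, the minimax regret is $n_0\{1\wedge H(1)\}^{1+\beta}$. This holds on the cube for $\beta\le1$, and for the worst domain for all $\beta\le d$. By \eqref{eq:explicit}, the private term involves $K$ for the target data, where the server chooses the arm rule, and $K^2$ for the auxiliary data. The effective budget is $\psi_m$, which grows like $e^{\varepsilon_m}$. In particular, the dependence $(e^{\varepsilon}-1)^2$, which \citet{Ma} conjecture to be sharp, is not sharp for large budgets. We do not know whether the logarithmic factor can be removed.

\appendix

\section{Proof of the Lower Bound}\label{app:lower}

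The following inequality is due, up to its constant, to \citet{AZ}, and refines one of \citet{DJW}.

\begin{lemma}\label{lem:contract}
If $W$ is $\varepsilon_m$-LDP, then $\KL(\nu W\|\nu'W)\le2\psi_m\TV(\nu,\nu')^2$ for all input laws $\nu,\nu'$.
\end{lemma}

\begin{proof}
Write $\nu-\nu'=v(\nu_+-\nu_-)$, where $v=\TV(\nu,\nu')$ and $\nu_\pm$ are probability laws. Any two output laws are within a factor $e^{\varepsilon_m}$ of each other. So the densities $\rho_\pm$ of $\nu_\pm W$ with respect to $\nu'W$ satisfy $\rho_\pm\le e^{\varepsilon_m}$ and $|\rho_+-\rho_-|\le(1-e^{-\varepsilon_m})(\rho_+\vee\rho_-)$. Hence $(\rho_+-\rho_-)^2\le\psi_m(\rho_++\rho_-)$, and
\[
\KL(\nu W\|\nu'W)\le\chi^2(\nu W\|\nu'W)=v^2\int(\rho_+-\rho_-)^2\,d(\nu'W)\le2\psi_mv^2 .\qedhere
\]
\end{proof}

We use the hypercube construction of \citet{AT} and \citet{RZ}, with the sources thinned on the bumps as in \citet{KM}. The average over arms is the standard one \citep[Chapter 15]{LS}.

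Let $1/h=\lceil8(M+1)/\{1\wedge H(1)\}\rceil$. By \eqref{eq:scale},
\begin{equation}\label{eq:h}
h\gtrsim1\wedge H(1),\qquad I(h)\le\frac1{8(M+1)} .
\end{equation}

\noindent\textbf{Step 1: the instances.} Divide $[0,1]^d$ into cells of side $h$ with centers $x_j$. Let $D_j=\{x:\|x-x_j\|_\infty<h/4\}$, and call $\{x:\|x-x_j\|_\infty\le h/8\}$ its \emph{core}. Let $F=[0,1]^d\setminus\bigcup_jD_j$, which fills at least half of each cell. The \emph{perforated cube} is the union of $F$ and all the cores; it depends on $h$.

Let $\rP_X$ be uniform on $\X$. Its density lies in $[1,2]$, and each cell has mass $h^d$. Let the density of $\rQ_{m,X}$ with respect to $\rP_X$ be $h^{\gamma_m}$ off $F$ and constant on $F$; this constant is at least $1$. Let $\mu_m(k\mid x)=\kappa_m/K$ for $k<K$, and give the remaining probability to arm $K$.

Put $\lambda=(1\wedge C_L)/2$, $g_j(x)=\lambda(h/4-\|x-x_j\|_\infty)_+$ and $J=\lceil h^{\beta-d}\rceil$. Note that $J\le h^{-d}\wedge2h^{\beta-d}$. For $\omega\in\{0,\dots,K-1\}^J$, let the rewards be conditionally independent Bernoulli variables with means
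\[
f_K=\frac12+\sum_{j\le J}g_j,\qquad f_k=\frac12+2\sum_{j\le J:\ \omega_j=k}g_j\quad(k<K).
\]
These functions are $C_L$-Lipschitz and take values in $[1/2,3/4]$.

\medskip
\noindent\textbf{Step 2: the assumptions.} We check that the instances belong to $\Lambda(\X)$ with
\begin{equation}\label{eq:const}
\underline c=(4\sqrt d)^{-d},\qquad\overline c=2^{d+1},\qquad C_{\gamma_m}=d^{-\gamma_m/2}\wedge(\underline c/\overline c),\qquad C_\beta=4(8/\lambda)^\beta .
\end{equation}
The bound involving $\overline c$ is immediate. Every $x\in\X$ lies in a cube of side $h/4$ contained in $\X$. If $r\le\sqrt d\,h$, then $\Ball(x,r)\cap\X$ therefore contains a cube of side $r/(4\sqrt d)$, and also $\rQ_{m,X}\ge(r/\sqrt d)^{\gamma_m}\rP_X$. If $\sqrt d\,h<r\le1$, then $\Ball(x,r)$ contains $\lfloor r/(\sqrt d\,h)\rfloor^d$ whole cells, so
\[
\rQ_{m,X}(\Ball(x,r))\ge\rP_X(\Ball(x,r)\cap F)\ge\tfrac12\{r/(2\sqrt d)\}^d\ge\underline c\,r^d .
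\]
This gives the density and transfer conditions in both cases.

The smallest positive gap at $x\in D_j$, $j\le J$, is $g_j(x)$, and all gaps vanish elsewhere. Put $u=\delta/(\lambda h)$. The shell $\{0<g_j\le\delta\}$ has volume at most $(h/2)^d(1\wedge4du)\le h^d(1\wedge8u)$. If $\beta>1$, it misses $\X$ unless $8u\ge1$. For every $\beta$, its mass is thus at most $2h^d(8u)^\beta$. Summing over $j\le J$ gives the margin condition.

\medskip
\noindent\textbf{Step 3: information about one cell.} Fix a policy, an index $j\le J$, and all coordinates of $\omega$ except $\omega_j$. Let $\mathbb P_k$ be the law of the transcript, including any randomness of the server, when $\omega_j=k$.

Let $1\le k<K$. Given the past transcript, let $w_k$ be the probability that the next user lies in $D_j$ and pulls arm $k$. Under $\omega_j=0$ and $\omega_j=k$, the laws of this user's record differ only on that event. There the reward is Bernoulli with mean $1/2$ or $1/2+2g_j$, where $2g_j\le h/4$. So the two laws have $\TV\le hw_k$ and $\KL\le\chi^2\le h^2w_k$. By data processing and Lemma~\ref{lem:contract}, the two laws of the message have $\KL\le2h^2\phi_m(w_k)$.

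For an auxiliary user, $w_k\le\kappa_mh^{d+\gamma_m}/K$. For a target user, $\sum_kw_k\le h^d$. Since $\phi_0(p)/p$ is nondecreasing, this gives $\sum_k\phi_0(w_k)\le\phi_0(h^d)$. In the chain rule for $\KL(\mathbb P_0\|\mathbb P_k)$ all expectations are under $\mathbb P_0$, so we may average over $k$ inside them. With \eqref{eq:h},
\[
\frac1{K-1}\sum_{k=1}^{K-1}\KL(\mathbb P_0\|\mathbb P_k)\le4I_0(h)+2\sum_{m=1}^MI_m(h)\le\frac12 .
\]
By the inequalities of Pinsker and Jensen, the average of $\TV(\mathbb P_0,\mathbb P_k)$ is at most $1/2$.

\medskip
\noindent\textbf{Step 4: regret.} At $x\in D_j$, the gaps of any one arm under $\omega_j=0$ and $\omega_j=k$ add up to at least $g_j(x)$. For every transcript, the two regrets incurred on $D_j$ therefore add up to at least
\[
b:=n_0\int g_j\,d\rP_X\ge n_0(\lambda h/8)(h/4)^d .
\]
Integrating against $\mathbb P_0\wedge\mathbb P_k$ shows that the two expected regrets on $D_j$ add up to at least $b\{1-\TV(\mathbb P_0,\mathbb P_k)\}$.

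Now draw the $\omega_j$ independently, equal to $0$ with probability $1/2$ and uniform on $[K-1]$ otherwise. By Step 3, each $D_j$ with $j\le J$ contributes at least $b/4$ to the average regret. The total is at least $Jb/4\gtrsim n_0h^{1+\beta}$, and \eqref{eq:h} proves Theorem~\ref{thm:lower}. \qed

\section{Error Analysis}

We prove Proposition~\ref{prop:est}. Every binomial variable $Z$ satisfies
\begin{equation}\label{eq:binom}
\Pr\big(|\sqrt Z-\sqrt{\E Z}|>\sqrt L\big)\le2e^{-L}
\end{equation}
\citep{Ok}. This is Chernoff's bound combined with $\KL(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\ge(\sqrt u-\sqrt v)^2$.

\medskip
\noindent\textbf{The good event.} Condition on the history before a call, and fix $(B,k)\in\mathcal G$. Let $p$ be the probability that a user lies in $B$ and pulls $k$. The triples $(B,k,1)$ and $(B,k,0)$ have probabilities $p^1=\theta p$ and $p^0=(1-\theta)p$, for some $\theta\in[\inf_Bf_k,\sup_Bf_k]$. Put $a=1/2-q$, and imagine the call continued with independent users after it ends. For each $t$, the count $N^y$ is then binomial with mean
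\[
\nu^y=t(q+ap^y).
\]

The test \eqref{eq:test} forces $9L4^s<N\le2n$, so every level that is begun has $2^s\le n$. These levels have at most $2n^d$ bins in total, and each $(m,B,k)$ occurs in at most one call. Apply \eqref{eq:binom} to every $(m,B,k,y)$ and $t\le n$. The total failure probability is at most $8(M+1)Kn^{d+1}e^{-L}=n^{-2}$. Outside the failure event, all counts satisfy
\begin{equation}\label{eq:good}
|N^y-\nu^y|\le2\sqrt{(N^y\wedge\nu^y)L}+L .
\end{equation}

\noindent\textbf{Proof of (i).} We linearize the ratio, as in Fieller's method. When \eqref{eq:test} holds we have $N>L$, so \eqref{eq:good} gives $|N^y-\nu^y|\le3\sqrt{NL}$. Since $(1-\theta)p^1=\theta p^0$,
\[
|\widehat f_k(B)-\theta|=\frac{|(1-\theta)(N^1-\nu^1)-\theta(N^0-\nu^0)|}{N-2tq}\le\frac{3\sqrt{NL}}{N-2tq}<2^{-s}.
\]

\noindent\textbf{Proof of (ii).} We have $q/a^2=4(e^{\varepsilon_m}+1)/(e^{\varepsilon_m}-1)^2\le8/\psi_m$. Using also $1/a=2+2q/a$ and $ap\le1/2$,
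\[
\frac{2q+ap}{(ap)^2}\le\frac{3q}{(ap)^2}+\frac2p\le\frac{26}{\phi_m(p)} .
\]
Put $\nu=\nu^0+\nu^1=t(2q+ap)$. Once $t\ge144\cdot26\cdot4^sL/\phi_m(p_*)$, it follows that $tap\ge12\cdot2^s\sqrt{\nu L}$. As $\nu\ge tap$, we get $\nu\ge144L$, and \eqref{eq:good} gives $|N-\nu|\le6\sqrt{\nu L}\le\nu/2$. Therefore
\[
N-2tq\ge tap-6\sqrt{\nu L}\ge6\cdot2^s\sqrt{\nu L}>3\cdot2^s\sqrt{NL}.
\]
So all pairs pass the test at the first such integer $t$, which is at most $4000\cdot4^sL/\phi_m(p_*)$. \qed

\section{Proof of the Upper Bound}

Each user sends one $\varepsilon_m$-LDP message, and the arm rules depend only on earlier messages. Thus $\pi\in\Pi$.

If $K>n$, then $I(1/2)\le1/8<\log n$. In that case $H(\log n)>1/2$, and the bound follows from $R(\pi)\le n_0$. So assume $K\le n$, which gives $L\lesssim\log n$. We work on the event of Proposition~\ref{prop:est}; the rest of the proof is deterministic.

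\medskip
\noindent\textbf{Step 1: the length of a level.} A bin $B\in\mathcal B_s$ contains the part of $\X$ within distance $2^{-s-1}$ of its center. Hence $\rP_X(B)\gtrsim2^{-sd}$ and $\rQ_{m,X}(B)\gtrsim2^{-s(d+\gamma_m)}$. In Proposition~\ref{prop:est}(ii) we may thus take $p_*\gtrsim\kappa_m2^{-s(d+\gamma_m)}/K$ for an auxiliary call, and $p_*\gtrsim2^{-sd}$ for each of the $K$ target calls. Since $\phi_m(cp)\ge c^2\phi_m(p)$ for $c\le1$, level $s$ uses at most
\begin{equation}\label{eq:T}
T_m(s)=\frac{C_0\,n_mL}{I_m(2^{-s})}
\end{equation}
users of dataset $m$, for a constant $C_0\ge1$. By \eqref{eq:scale}, $T_m(s-1)\le2^{-(2+d)}T_m(s)$.

Each auxiliary dataset is used up by levels not exceeding $s_0+1$, so $n_m\le2T_m(s_0+1)$. Together with the definition of $S$, this gives
\begin{equation}\label{eq:reach}
I_m(2^{-s_0-1})\le2C_0L\quad(m\in[M]),\qquad I_0(2^{-S-1})<L .
\end{equation}
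If $\kappa_m=0$, the first inequality is trivial.

\medskip
\noindent\textbf{Step 2: the gaps of active arms.} Put
\[
C_1=\lceil2+6\sqrt d\,C_L\rceil,\qquad\sigma=s_0\vee(S-C_1),\qquad\delta_r=\tau_r+C_12^{-r}.
\]
Consider a target round at level $s>s_0$. Fix $x\in B\in\mathcal B_s$ and an arm $k^*$ that is optimal at $x$. By Proposition~\ref{prop:est}(i) and \eqref{eq:anc}, the ancestors of $B$ satisfy
\[
|\widehat f_k(B_r)-f_k(x)|\le\tfrac12C_12^{-r}\qquad\text{for } s_0\le r<s,\ k\in A(B_r).
\]
For $r=0$ this holds trivially.

Suppose that $k^*\in A(B_r)$. Then every $k\in A(B_{r+1})$ has $\Delta_k(x)\le\delta_r$. If moreover $r<\sigma$, then $\sigma=S-C_1$ and $\tau_r\ge C_12^{-r}$, so $k^*\in A(B_{r+1})$. Now $A(B_{s_0})=[K]$, and active sets only shrink from parent to child. By induction,
\begin{equation}\label{eq:gap}
\Delta_k(x)\le\delta_{(s-1)\wedge\sigma}\qquad\text{for all }k\in A(B).
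\end{equation}

\noindent\textbf{Step 3: summation.} By the margin condition, an arm rule whose gap is everywhere at most $\delta$ has regret at most $C_\beta\delta^{1+\beta}$ per round. Hence \eqref{eq:T} and \eqref{eq:gap} give
\[
R(\pi)\le C_\beta\,n_0\,\delta_\sigma^{1+\beta}+C_\beta\sum_{r=s_0}^{\sigma-1}T_0(r+1)\,\delta_r^{1+\beta}.
\]
Here $\delta_\sigma\le2C_12^{-\sigma}$. The sum is empty unless $\sigma=S-C_1$. In that case write $r=S-i$, so that $\delta_r=(i+C_1)2^{i-S}$. As $T_0(S)\le C_0n_0$, we have $T_0(r+1)\lesssim n_02^{-i(2+d)}$. Up to a constant, the sum is therefore at most
\[
n_02^{-S(1+\beta)}\sum_{i\ge1}(i+C_1)^{1+\beta}2^{-i(1+d-\beta)}\lesssim n_02^{-\sigma(1+\beta)},
\]
because $\beta\le d$. In both cases, $R(\pi)\lesssim n_02^{-\sigma(1+\beta)}$.

Finally, \eqref{eq:reach} gives $I(2^{-\sigma-C_1-1})\le2C_0L\lesssim\log n$. By \eqref{eq:scale}, $2^{-\sigma}\lesssim H(\log n)$, which proves Theorem~\ref{thm:upper}. \qed

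\section{Proof of Proposition~\ref{prop:false}}

Neither theorem depends on this appendix. By differentiation of measures, $\rP_X$ has a Lebesgue density bounded above and away from zero on the cube. Fix $k$, and let $u_\delta=1\wedge(\Delta_k/\delta)$. Almost everywhere,
\[
\|\nabla u_\delta\|_2\le(2C_L/\delta)\,\mathbf 1\{0<\Delta_k<\delta\}.
\]
The margin condition gives $\int\|\nabla u_\delta\|_2\lesssim\delta^{\beta-1}$, which tends to $0$ with $\delta$. The Poincar\'e inequality on the unit cube states that $\int|u-\int u|\le C_d\int\|\nabla u\|_2$ for Lipschitz $u$. It follows that the limit $\mathbf 1\{\Delta_k>0\}$ of $u_\delta$ is constant almost everywhere.

So either $\Delta_k\equiv0$, or $\Delta_k>0$ almost everywhere. At least one arm is of the first kind, since $\min_k\Delta_k\equiv0$. Choose $\delta_0$ with $C_\beta\delta_0^\beta=1/2$. For an arm of the second kind, the margin condition gives $\E\Delta_k(X)\ge\delta_0/2$.

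Now ignore the contexts. Pull each arm $\lceil C\log n_0\rceil$ times, release each reward with Laplace noise of scale $1/\varepsilon_0$, and then always pull the arm with the largest average. For $C$ large enough in terms of $K$, $\varepsilon_0$ and $\delta_0$, Chernoff's bound shows that this arm is of the first kind with probability at least $1-1/n_0$. The expected regret is $O(\log n_0)$. \qed

\begin{thebibliography}{99}

\bibitem[Asoodeh and Zhang(2024)]{AZ}
Asoodeh, S. and Zhang, H. (2024). Contraction of locally differentially private mechanisms. \emph{IEEE Journal on Selected Areas in Information Theory}, 5.

\bibitem[Audibert and Tsybakov(2007)]{AT}
Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{The Annals of Statistics}, 35:608--633.

\bibitem[Cai et~al.(2024)]{CCL}
Cai, C., Cai, T. T., and Li, H. (2024). Transfer learning for contextual multi-armed bandits. \emph{The Annals of Statistics}, 52. arXiv:2211.12612.

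\bibitem[Chen and Rakhlin(2025)]{CR}
Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

\bibitem[Duchi et~al.(2018)]{DJW}
Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113:182--201.

\bibitem[Jiang and Ma(2024)]{JM}
Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.

\bibitem[Kpotufe and Martinet(2021)]{KM}
Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. \emph{The Annals of Statistics}, 49:3299--3323.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Ma et~al.(2025)]{Ma}
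Ma, Y., Jiang, F., Zhao, Z., Yang, H., and Yu, Y. (2025). Locally private nonparametric contextual multi-armed bandits with transfer learning. arXiv:2503.08098.

\bibitem[Okamoto(1959)]{Ok}
Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35.

\bibitem[Perchet and Rigollet(2013)]{PR}
Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{The Annals of Statistics}, 41:693--721.

\bibitem[Richard(2026)]{Ri}
Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

\bibitem[Rigollet and Zeevi(2010)]{RZ}
Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. In \emph{Conference on Learning Theory}. arXiv:1003.1630.

\bibitem[Suk and Kpotufe(2021)]{SK}
Suk, J. and Kpotufe, S. (2021). Self-tuning bandits over unknown covariate-shifts. In \emph{Algorithmic Learning Theory}. arXiv:2007.08584.

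\bibitem[Wang et~al.(2017)]{WBLJ}
Wang, T., Blocki, J., Li, N., and Jha, S. (2017). Locally differentially private protocols for frequency estimation. In \emph{26th USENIX Security Symposium}.

\end{thebibliography}

\end{document}
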